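# A One-Invariant Proof of the Convergence of Peng's Q(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng's Q(λ) is an off-policy multi-step algorithm that never cuts traces. Kozuno et al. (2021) proved that it converges to an optimal policy when the behavior policy moves toward the greedy policy with a step size $\alpha\ge 1-\lambda$, and they bounded the effect of value-update errors. Their proof solves two coupled recursions and combines them through a double geometric sum. We prove the same theorem by one short induction: *up to an additive constant, every iterate is a nearly optimal subsolution of a Bellman equation*. The proof needs no operator inverses, and it gives the same rate and the same error coefficients. It also works for every $\alpha$, which confirms a conjecture of Kozuno et al.

## 1 Introduction

Peng's Q(λ) (Peng & Williams, 1996; PQL) learns from multi-step returns without correcting for the mismatch between the behavior and target policies. With a fixed behavior policy, its limit is generally biased. The main theorem of Kozuno et al. (2021, Theorem 4) shows that the bias disappears when the behavior policy is updated as in conservative policy iteration (Kakade & Langford, 2002). The loss then decays at the rate $\zeta=1-\alpha+\alpha\gamma$, and an update error $\varepsilon$ adds at most $2\|\varepsilon\|_\infty/(1-\gamma)$ to the bound.

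Neither of these quantities depends on $\lambda$. Yet the existing proof carries a second, $\lambda$-dependent rate through every estimate, and this rate cancels only in the last lines. Is there a proof in which nothing needs to cancel?

We give one. Adding a constant to an iterate changes none of the policies that PQL produces, so the analysis may choose a new constant at every iteration. With the right choice, only one number has to be tracked (cf. Table 1).

**Table 1.** Two proofs of the error propagation bound for PQL with behavior policy updates.

| | Kozuno et al. (2021) | This paper |
|---|---|---|
| Recursions to solve | Two, coupled, with different rates | One, scalar |
| Products of operator inverses | Yes | No |
| Double sum and cancellation | Yes | No |
| Step sizes covered | $\alpha\in[1-\lambda,1]$ | $\alpha\in[0,1]$ |

Our contributions are:

- A short, self-contained proof of the main theorem of Kozuno et al., including update errors (Theorem 2).
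- Removal of the assumption $\alpha\ge1-\lambda$.
- A derivation of their guarantees for a fixed behavior policy from the same induction (Theorem 3).

## 2 Notation and Definitions

**Markov Decision Processes (MDP).** The MDP has finite state and action spaces $\mathbf X$ and $\mathbf A$, a transition kernel $\mathcal P$, a mean reward function $r$, and a discount factor $\gamma\in[0,1)$. Inequalities between functions are point-wise, and a scalar also denotes the corresponding constant function. A *translate* of $Q\in\mathbb R^{\mathbf X\times\mathbf A}$ is a function $Q+c$ with $c\in\mathbb R$.

**Policy and Value Functions.** For a policy $\pi$, let $(\pi Q)(x):=\sum_a\pi(a|x)Q(x,a)$. The value functions of $\pi$ are $Q^\pi$ and $V^\pi=\pi Q^\pi$. Those of an optimal policy $\pi_*$ are $Q^*$ and $V^*$. We write $\mathbf G(Q)$ for the set of policies greedy with respect to $Q$. All translates of $Q$ have the same greedy policies.

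## 3 Multi-step Operators

**Basic Operators.** Let $(\mathcal PV)(x,a):=\sum_y\mathcal P(y|x,a)V(y)$. The Bellman operators are $\mathcal T^\pi Q:=r+\gamma\mathcal P\pi Q$ and $\mathcal TQ:=\max_\pi\mathcal T^\pi Q$. For a fixed $\lambda\in[0,1]$ and a policy $\mu$, we also use the mixture

$$\mathcal S^\mu:=\lambda\mathcal T^\mu+(1-\lambda)\mathcal T .$$

We call $L$ a *subsolution* of an operator $\mathcal O$ if $L\le\mathcal OL$.

**Peng's Q(λ) (PQL).** For a behavior policy $\mu$, a target policy $\pi$, and $\lambda<1$, the PQL operator is

$$\mathcal N_\lambda^{\mu,\pi}Q:=(1-\lambda)\sum_{n=0}^\infty\lambda^n(\mathcal T^\mu)^n\mathcal T^\pi Q .$$

At $\lambda=1$ it takes its limiting value $Q^\mu$, as in the analysis of Kozuno et al.

## 4 Residual-based and Monotone Analyses

**Residual-based Analyses.** Scherrer (2013) analyzed approximate λ-policy iteration (λ-PI), the case $\alpha=1$, by bounding a Bellman residual and inserting that bound into a recursion for the distance to the optimum. Kozuno et al. (2021, Appendix H) follow this plan for PQL. Theirs is the only proof of their theorem that we know. Later work treats state-action-dependent traces (Daley, 2026) and offline learning (Kim & Oh, 2026).

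**Monotone Analyses.** For *exact* algorithms there is a classical alternative: translate the initial function into a subsolution, and show that the iterates then increase. Bertsekas & Ioffe (1996) argue in this way for λ-PI, and Liu et al. (2025) do so for policy mirror descent with temporal difference evaluation. Sidford et al. (2018) modify sampled value iteration so that its estimates remain subsolutions, and therefore bound the value of a policy from below.

We borrow these ideas. The elementary identity (4) below also occurs, rearranged, in the proof of Kozuno et al. What we add is to take subsolutions of the moving operator $\mathcal S^{\mu_{k-1}}$, and to translate again after *every* error, in the analysis only. The monotone argument then applies to the unmodified approximate algorithm, with no loss in the error coefficients.

## 5 Theoretical Analysis of Peng's Q(λ)

We use the PQL operator only through the following description. It is due to Bertsekas & Ioffe (1996) when $\mu=\pi$, and it is equivalent to a formula of Harutyunyan et al. (2016) in general.

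**Lemma 1.** *The function $\mathcal N_\lambda^{\mu,\pi}Q$ is the unique fixed point of the monotone contraction*

$$X\mapsto\lambda\mathcal T^\mu X+(1-\lambda)\mathcal T^\pi Q .$$

*Moreover, $\mathcal N_\lambda^{\mu,\pi}(Q+c)=\mathcal N_\lambda^{\mu,\pi}Q+\beta c$ for $c\in\mathbb R$, where $\beta:=\gamma(1-\lambda)/(1-\gamma\lambda)$.*

*Proof.* Given in Appendix B. ∎

### 5.1 Approximate Case with Behavior Policy Updates

Starting from arbitrary $Q_0$ and $\mu_{-1}$, consider the algorithm

$$\pi_k\in\mathbf G(Q_k),\qquad \mu_k:=\alpha\pi_k+(1-\alpha)\mu_{k-1},\qquad Q_{k+1}:=\mathcal N_\lambda^{\mu_k,\pi_k}Q_k+\varepsilon_k, \tag{1}$$

where the errors $\varepsilon_k\in\mathbb R^{\mathbf X\times\mathbf A}$ are arbitrary.

**Theorem 2.** *Let $\alpha,\lambda\in[0,1]$ and $\zeta:=1-\alpha+\alpha\gamma$. At every iteration $K\ge0$, algorithm (1) satisfies*

$$\|V^*-V^{\pi_K}\|_\infty\le\zeta^KD_0+\frac{2}{1-\gamma}\sum_{l=0}^{K-1}\zeta^{K-l-1}\|\varepsilon_l\|_\infty, \tag{2}$$

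*where*

$$D_0:=\|Q^*-Q_0\|_\infty+\frac{\|Q_0-\mathcal S^{\mu_{-1}}Q_0\|_\infty}{1-\gamma}.$$

*In particular, if $\alpha>0$ and there are no errors, the loss tends to zero at the rate $\zeta^K$.*

*Proof.* Given in Appendix C. ∎

For $\alpha\ge1-\lambda$, this is Theorem 4 of Kozuno et al. with its $O(\zeta^K)$ term made explicit. Their conclusion conjectures that the restriction on $\alpha$ is unnecessary. It enters their argument when $\mathcal S^{\mu_k}Q_k$ is replaced by the smaller function $\mathcal T^{\mu_k}Q_k$, a step that we do not take.

The proof explains each part of (2). It maintains a translate of $Q_k$ that is a subsolution, together with a bound on how far this translate lies below $Q^*$. An exact update multiplies the bound by $\zeta$. An error may destroy the subsolution property, and restoring it costs $2\|\varepsilon_k\|_\infty/(1-\gamma)$. Passing from a subsolution to its greedy policy costs nothing.

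**Remark 1.** Appendix H of Kozuno et al. displays an explicit constant equal to $D_0$ with $\mu_0$ in place of $\mu_{-1}$. The two agree when $\mu_{-1}=\pi_0$. For arbitrary $\mu_{-1}$, the version with $\mu_0$ can fail (Appendix E). Their Theorem 4 as stated is unaffected.

### 5.2 Approximate Case with a Fixed Behavior Policy

When $\alpha=0$, the behavior policy is a fixed policy $\mu$, and (2) does not decay. The appropriate benchmark is then the fixed point $Q^\dagger$ of $\mathcal S^\mu$. Take $\pi_\dagger\in\mathbf G(Q^\dagger)$, and put $\rho_\dagger:=\lambda\mu+(1-\lambda)\pi_\dagger$ and $\rho_k:=\lambda\mu+(1-\lambda)\pi_k$. The same induction recovers Theorems 2 and 3 of Kozuno et al.

**Theorem 3.** *We have $Q^{\rho_\dagger}=Q^\dagger$, and $\rho_\dagger$ is optimal among policies of the form $\lambda\mu+(1-\lambda)\pi$. Algorithm (1) with $\alpha=0$ satisfies*

$$\|V^{\rho_\dagger}-V^{\rho_K}\|_\infty\le\beta^KD_0^\dagger+\frac{2}{1-\gamma}\sum_{l=0}^{K-1}\beta^{K-l-1}\|\varepsilon_l\|_\infty,$$

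*where $D_0^\dagger$ is $D_0$ with $Q^\dagger$ in place of $Q^*$. If there are no errors, then also $\|Q^\dagger-Q_K\|_\infty\le\beta^KD_0^\dagger$.*

*Proof.* Given in Appendix D. ∎

## 6 Conclusion

Convergence and error propagation for PQL both follow from one invariant, once the iterates are considered up to additive constants. The argument allows the behavior policy to track the greedy policy arbitrarily slowly. It is specific to the $L_\infty$-norm, because a constant translation must pay for the largest error. Whether a similarly short argument gives weighted $L_p$ bounds with concentrability coefficients is left open.

## A Preliminaries for Theoretical Analyses

**Bellman Operators.** We use the following textbook facts (Puterman, 1994).

- $\mathcal T^\pi$ and $\mathcal T$ are monotone $\gamma$-contractions in $\|\cdot\|_\infty$ that satisfy $\mathcal O(Q+c)=\mathcal OQ+\gamma c$. The same is therefore true of $\mathcal S^\mu$.
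- The fixed points of $\mathcal T^\pi$ and $\mathcal T$ are $Q^\pi$ and $Q^*$.
- $\mathcal T^\pi Q\le\mathcal TQ$, with equality if $\pi\in\mathbf G(Q)$. Hence $\mathcal S^\mu Q\le\mathcal TQ$.

**Comparison.** If $\mathcal F$ is a monotone contraction with fixed point $U$, then

$$L\le\mathcal FL\quad\Longrightarrow\quad L\le\mathcal FL\le U,$$

because the sequence $\mathcal F^nL$ increases to $U$.

## B A Proof of Lemma 1 (Fixed-point Form of the PQL Operator)

The map in the lemma is monotone and is a contraction with modulus $\gamma\lambda$. For $\lambda=1$, both claims are immediate. For $\lambda<1$, the operator $\mathcal T^\mu$ is affine and the weights $(1-\lambda)\lambda^n$ sum to one. Separating the term $n=0$ of the series therefore gives

$$\mathcal N_\lambda^{\mu,\pi}Q=(1-\lambda)\mathcal T^\pi Q+\lambda\mathcal T^\mu\mathcal N_\lambda^{\mu,\pi}Q .$$

Adding $c$ to $Q$ adds $(1-\lambda)\sum_{n\ge0}\lambda^n\gamma^{n+1}c=\beta c$ to the series. ∎

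## C A Proof of Theorem 2 (Error Propagation with Behavior Policy Updates)

**Definition and Notation.** Let $\eta_k:=2\|\varepsilon_k\|_\infty/(1-\gamma)$ and $D_{k+1}:=\zeta D_k+\eta_k$, so that $D_K$ is the right-hand side of (2).

**Proof.** We show by induction that every $Q_k$ has a translate $L_k$ with

$$\boxed{\,Q^*-D_k\;\le\;L_k\;\le\;\mathcal S^{\mu_{k-1}}L_k\,} \tag{3}$$

This suffices. Since $\pi_K\in\mathbf G(L_K)$, (3) gives $L_K\le\mathcal TL_K=\mathcal T^{\pi_K}L_K$. By comparison, $L_K\le Q^{\pi_K}$, and so

$$V^*\ge V^{\pi_K}\ge\pi_KL_K\ge\pi_*L_K\ge V^*-D_K .$$

**Step 1 (initialization).** Put $c:=\|Q_0-\mathcal S^{\mu_{-1}}Q_0\|_\infty/(1-\gamma)$ and $L_0:=Q_0-c$. Then $L_0\ge Q^*-D_0$, and

$$\mathcal S^{\mu_{-1}}L_0-L_0=\mathcal S^{\mu_{-1}}Q_0-Q_0+(1-\gamma)c\ge0 .$$

**Step 2 (the exact update).** Assume (3), and write $L:=L_k$ and $U:=\mathcal N_\lambda^{\mu_k,\pi_k}L$. Since $\pi_k\in\mathbf G(L)$, we have $\mathcal T^{\mu_k}L=\alpha\mathcal TL+(1-\alpha)\mathcal T^{\mu_{k-1}}L$. Hence

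$$\mathcal S^{\mu_k}L=\alpha\mathcal TL+(1-\alpha)\mathcal S^{\mu_{k-1}}L . \tag{4}$$

By (3), $\mathcal TL\ge\mathcal S^{\mu_{k-1}}L\ge L$, so (4) gives $\mathcal S^{\mu_k}L\ge L$.

By Lemma 1, $U$ is the fixed point of $X\mapsto\lambda\mathcal T^{\mu_k}X+(1-\lambda)\mathcal TL$. This map sends $L$ to $\mathcal S^{\mu_k}L$, so comparison gives $U\ge\mathcal S^{\mu_k}L\ge L$. The inequality $U\ge \mathcal S^{\mu_k}L$, with (4) and (3), yields

$$U\ge\alpha(Q^*-\gamma D_k)+(1-\alpha)(Q^*-D_k)=Q^*-\zeta D_k . \tag{5}$$

The inequality $U\ge L$ yields

$$U=\lambda\mathcal T^{\mu_k}U+(1-\lambda)\mathcal TL\le\mathcal S^{\mu_k}U . \tag{6}$$

**Step 3 (the error).** Put $L_{k+1}:=U+\varepsilon_k+\|\varepsilon_k\|_\infty-\eta_k$. By Lemma 1, this is a translate of $Q_{k+1}$. Since $0\le\varepsilon_k+\|\varepsilon_k\|_\infty\le(1-\gamma)\eta_k$,

$$U-\eta_k\le L_{k+1}\le U-\gamma\eta_k .$$

Now (5) gives $L_{k+1}\ge Q^*-D_{k+1}$, and (6) gives

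$$\mathcal S^{\mu_k}L_{k+1}\ge\mathcal S^{\mu_k}U-\gamma\eta_k\ge U-\gamma\eta_k\ge L_{k+1}.$$

Thus (3) holds at $k+1$. ∎

**Remark 2 (convergence of Q-functions).** Without errors, $L_{k+1}=U$, so $L_k=Q_k-\beta^kc$ by Lemma 1. We showed that $Q^*-\zeta^kD_0\le L_k\le Q^{\pi_k}\le Q^*$. As $\beta\le\gamma\le\zeta$ and $0\le c\le D_0$, it follows that $\|Q^*-Q_k\|_\infty\le\zeta^kD_0$.

**Remark 3 (varying step sizes).** Steps 2 and 3 involve only the current step size. With step sizes $\alpha_k\in[0,1]$, they give $D_{k+1}=(1-(1-\gamma)\alpha_k)D_k+\eta_k$. The loss of exact PQL therefore tends to zero whenever $\sum_k\alpha_k=\infty$.

## D A Proof of Theorem 3 (Error Propagation with a Fixed Behavior Policy)

Since $\mathcal T^{\rho_\dagger}Q^\dagger=\mathcal S^\mu Q^\dagger=Q^\dagger$, we have $Q^{\rho_\dagger}=Q^\dagger$. For any $\rho=\lambda\mu+(1-\lambda)\pi$, we have $Q^\rho=\mathcal T^\rho Q^\rho\le\mathcal S^\mu Q^\rho$. Comparison gives $Q^\rho\le Q^\dagger$, and so $V^\rho\le\rho Q^\dagger\le\rho_\dagger Q^\dagger=V^{\rho_\dagger}$.

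Next, run the induction of Appendix C with $Q^\dagger$, $\beta$, and $D_0^\dagger$ in place of $Q^*$, $\zeta$, and $D_0$, writing $D_{k+1}^\dagger:=\beta D_k^\dagger+\eta_k$. Only (5) needs a new justification. Let $W:=Q^\dagger-\beta D_k^\dagger$. From $L\ge Q^\dagger-D_k^\dagger$ and $\gamma\lambda\beta+\gamma(1-\lambda)=\beta$,

$$\lambda\mathcal T^\mu W+(1-\lambda)\mathcal TL\ge\mathcal S^\mu Q^\dagger-\beta D_k^\dagger=W .$$

Comparison gives $U\ge W$, which is the required form of (5).

The induction yields $Q^\dagger-D_K^\dagger\le L_K\le\mathcal S^\mu L_K=\mathcal T^{\rho_K}L_K$. Hence $L_K\le Q^{\rho_K}\le Q^\dagger$, and

$$V^{\rho_\dagger}\ge V^{\rho_K}\ge\rho_KL_K\ge\rho_\dagger L_K\ge V^{\rho_\dagger}-D_K^\dagger .$$

Without errors, $D_K^\dagger=\beta^KD_0^\dagger$ and $Q_K=L_K+\beta^Kc$ with $0\le c\le D_0^\dagger$. The last claim follows. ∎

## E An Example for Remark 1 (The Initial Constant)

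Let $\gamma=\lambda=\alpha=1/2$, so that $\zeta=3/4$, and let all errors be zero. There are three states $x,y,z$ and two actions, *go* and *exit*.

- The state $z$ is absorbing, with reward $0$.
- The action *exit* leads to $z$, with reward $2/5$ from $x$ and reward $0$ from $y$.
- The action *go* leads from $x$ to $y$ with reward $0$, and from $y$ to $z$ with reward $1$.

Thus $V^*(x)=Q^*(x,go)=1/2$. Let $\mu_{-1}$ always choose *exit*, and let $Q_0$ equal $Q^*$ except that $Q_0(x,go)=3/8$.

Then $\mu_0(go|y)=1/2$, so $(\mathcal S^{\mu_0}Q_0)(x,go)=\frac12\left(\frac14+\frac12\right)=\frac38$. Every other state-action pair leads to $z$, so $\mathcal S^{\mu_0}Q_0=Q_0$. By Lemma 1, $Q_1=Q_0$.

Since $2/5>3/8$, the policy $\pi_1$ exits at $x$ and loses $1/10$. With $\mu_0$ in place of $\mu_{-1}$ in $D_0$, the bound at $K=1$ would be $\frac34\cdot\frac18=\frac3{32}<\frac1{10}$.
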